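\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\renewcommand{\hat}{\widehat}
\newcommand{\G}{\mathcal G}
\newcommand{\qed}{\hfill$\square$}

\begin{document}

\begin{center}
{\LARGE\bf Short Proofs for Inference on High-dimensional\\[4pt]
Single-index Models with Streaming Data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An online Lasso passes its error from one data batch to the next, which
complicates its analysis. Han et al.\ (2022) gave error bounds for such an
estimator in high-dimensional single-index models, and a normal limit for its
debiased version. This paper proves each result in about a page. The error
bounds come from one convexity argument, applied to a function that combines the
$\ell_1$ and $\ell_2$ errors. No cone condition is needed, one growth assumption
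is dropped, and a doubly exponential factor becomes singly exponential. The
normal limit comes from an exact three-term identity. The printed statements
require two corrections: the failure probability must count the earlier batches,
and normality at the initial batch needs one more condition, which is automatic
in the original Huber and logistic examples. Counterexamples show that the
statements are false without them.
\end{abstract}

\noindent{\it Keywords:} Convexity; Debiased Lasso; Online estimation;
Single-index models; Streaming data.

\section{Introduction}

When data arrive in batches that cannot be kept, an estimator has to be updated
from summaries. The renewable method of \citet{LS20} summarizes the past losses
by a quadratic form centered at the previous estimate. \citet{Luo23} added an
$\ell_1$ penalty and obtained, for high-dimensional generalized linear models,
error bounds with a factor exponential in the batch index. \citet{Han22} treated
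single-index models (SIMs) and general convex losses, using sample splitting.
Their Theorem 1 bounds the error of the online Lasso, and their Theorem 2 gives
the asymptotic normality of the debiased estimator.

More recently, \citet{Gao26} and \citet{Weng26} obtained constants that do not
depend on the batch index. They change the estimator by also storing the past
gradients, so that the earlier errors enter only through Taylor remainders.
Their results do not cover the estimator of \citet{Han22}. There the previous
error enters at first order, and the usual derivation of the Lasso cone
condition no longer applies.

In this paper, we give short proofs of both theorems for the original estimator.
There are two simplifications. (i) We follow a single quantity, a weighted sum
of the squared $\ell_2$ error and the $\ell_1$ error, and check that the
centered objective is positive on one of its level sets. Both norms are bounded
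on that set by definition, so every remainder is small from the start. The same
computation gives both error bounds, for the first batch and for all later ones,
whatever their sizes. It uses no cone or restricted eigenvalue lemma, and no
separate localization step. (ii) We average the two half-sample estimators
before expanding them. Their first-order errors then cancel exactly, and three
terms replace the six in equation (7) of \citet{Han22}. The only probabilistic
tools are the inequalities of Jensen and Hoeffding and Lyapunov's central limit
theorem.

The ingredients are classical. Trapping the minimizer of a convex function by
its values on a boundary is the device of \citet{HP93}, and was used for the
Lasso by \citet{vdG08}. Bounding a quadratic error and an $\ell_1$ error
together is standard for the offline Lasso \citep[Chapter 6]{BvdG11}. The
debiasing expansion follows \citet{ZZ14} and \citet{vdG14}. Our contribution is
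to use the combined error both as the boundary and as the induction hypothesis.
All comparisons with \citet{Han22} refer to the main text of the October 2022
preprint, and not to its supplement or its journal version.

Section 2 gives the setting and the two theorems, and relates them to the
printed statements. Section 3 contains examples, including the two
counterexamples. Section 4 is a brief discussion. The proofs are in the
supplementary material, where Sections S.1--S.3 prove both theorems in full.

\section{Model and methodology}

\subsection{Single-index models}

Let $Y=f(X^\top\beta_0,\epsilon)$, where $f$ is unknown, $X\in\mathbb R^p$ and
$E(X)=0$. Independent copies of $(Y,X)$ arrive in $m$ batches of even sizes
$n_1,\dots,n_m$. Put $N_s=n_1+\dots+n_s$ and $N_0=0$. Each batch is divided into
two halves, indexed by $k=1,2$, and we write $k'=3-k$.

The loss $l(y,u)$ is convex and differentiable in $u$. Let $l_k^{(j)}(\beta)$ be
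the average of $l(Y,X^\top\beta)$ over half $k$ of batch $j$. Let $\beta^*$
minimize $E\,l(Y,X^\top\beta)$, let $H$ be the Hessian of this function at
$\beta^*$, and let $Z=\nabla_\beta l(Y,X^\top\beta)|_{\beta=\beta^*}$.

For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry and
$\|\cdot\|_{\infty,\infty}$ is the largest $\ell_1$ norm of a column. We write
$\|Z\|_{\psi_2}=\sup_{\|v\|_2=1}\sup_{q\ge1}q^{-1/2}(E|v^\top Z|^q)^{1/q}$.
Limits are taken as $p\to\infty$, and constants do not depend on $p$. Throughout,
$a_1$ is the absolute constant in Hoeffding's inequality
\citep[Proposition 5.10]{Ver12}: independent centered variables with
$\|W_i\|_{\psi_2}\le M$ satisfy
\begin{equation}\label{hoef}
\Pr\Big(\Big|\sum_{i=1}^nW_i\Big|\ge t\Big)\le e\cdot\exp\{-a_1t^2/(nM^2)\},
\qquad t\ge0 .
\end{equation}

\subsection{Online consistent estimation}

Let $H_k^{(j)}$ be an empirical version of $H$, computed from half $k$ of batch
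$j$ and from $\hat\beta_{k'}^{(j)}$. As with the Hessian of any convex loss, it
is understood to be symmetric and positive semidefinite. Put
$A_k^{(s)}=\sum_{j\le s}n_jH_k^{(j)}$. The online Lasso $\hat\beta_k^{(s)}$
minimizes
\begin{equation}\label{obj}
Q_{ks}(\beta)=\frac{1}{2N_s}(\beta-\hat\beta_{k'}^{(s-1)})^\top A_k^{(s-1)}
(\beta-\hat\beta_{k'}^{(s-1)})+\frac{n_s}{N_s}l_k^{(s)}(\beta)
+c_{ks}\sqrt{\frac{\log p}{N_s}}\,\|\beta\|_1 ,
\end{equation}
where the first term is absent for $s=1$. Here $c_{ks}\in[2b,a_2]$, with
$b=M_1\sqrt{2(a_0+1)/a_1}$ and arbitrary constants $a_0>0$ and $a_2\ge2b$. Let
$\hat\beta_{ave}^{(s)}=(\hat\beta_1^{(s)}+\hat\beta_2^{(s)})/2$. We use the
following conditions of \citet{Han22}, in which $M_1,\dots,M_5>0$ and $M_6\ge1$
are constants and $1\le s\le m$.

\begin{itemize}
\item[(C1)] $X$ and $\epsilon$ are independent, $E(X^\top v\mid X^\top\beta_0)$
is affine in $X^\top\beta_0$ for every $v$, and $\beta^*$ is unique and nonzero.
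\item[(C2)] $\|Z\|_{\psi_2}\le M_1$.
\item[(C3)] $\beta_0$ has $s_0$ nonzero entries, and
$s_0^3\log p=o(n_1^{\alpha_1})$ for some $\alpha_1\in(0,1)$.
\item[(C4)] The eigenvalues of $H$ lie in $[M_2,M_3]$.
\item[(C5)] With probability at least $1-P(n_s,p)$, for both $k$ and all
$\|\Delta\|_2\le1$,
\[
l_k^{(s)}(\beta^*+\Delta)-l_k^{(s)}(\beta^*)-\Delta^\top\nabla l_k^{(s)}(\beta^*)
\ge M_4\|\Delta\|_2^2-M_5\sqrt{\log p/n_s}\,\|\Delta\|_1\|\Delta\|_2 .
\]
\item[(C6)] With probability at least $1-P_s$, for both $k$,
\[
\|A_k^{(s)}-N_sH\|_\infty\le\sum_{j\le s}M_6^{2^j}\sqrt{n_js_0\log p}.
\]
\end{itemize}

The constants of the original theorem are
\begin{gather*}
\mu=\min\{M_2/3,M_4/2\},\qquad a_3=(8+2M_3/b)(2M_5+3a_2/2)/\mu,\\
d_1=\max\{12a_2/M_4,1\},\qquad K_s=a_3^{s-1}d_1^{2^{s-1}},\qquad
q_s=P(n_s,p)+P_{s-1}+2ep^{-a_0N_s/n_s},
\end{gather*}
with $P_0=0$. Note that $a_3\ge6M_3/\mu>1$. We work with the smaller factor
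\[
R_s=a_3^{s-1}d_1\le K_s .
\]
Let $\G_s$ be the event that the bound in (C6) holds at every batch $j<s$, and
that the bound in (C5) and
\begin{equation}\label{score}
n_j\|\nabla l_k^{(j)}(\beta^*)\|_\infty\le b\sqrt{N_j\log p},\qquad k=1,2,
\end{equation}
hold at every batch $j\le s$. We call $P_{s-1}$ \emph{cumulative} if
$\G_{s-1}$ and the bound in (C6) at batch $s-1$ hold together with probability
at least $1-P_{s-1}$.

\begin{theorem}\label{T1}
Assume (C1)--(C6) and, for some constant $A_1$,
\begin{equation}\label{growth}
\max_{1\le s\le m-1}R_s^2N_s^{(\alpha_1-1)/2}sM_6^{2^s}\le A_1 .
\end{equation}
Then for all large $p$ and all $1\le s\le m$, on $\G_s$, each
$\hat\beta\in\{\hat\beta_1^{(s)},\hat\beta_2^{(s)},\hat\beta_{ave}^{(s)}\}$
satisfies
\[
\|\hat\beta-\beta^*\|_2\le R_s\sqrt{\frac{s_0\log p}{N_s}},\qquad
\|\hat\beta-\beta^*\|_1\le R_ss_0\sqrt{\frac{\log p}{N_s}} .
\]
Moreover, $\Pr(\G_s)\ge1-\sum_{j\le s}q_j$, and $\Pr(\G_s)\ge1-q_s$ if $P_{s-1}$
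is cumulative.
\end{theorem}

The original theorem has $K_s$ in place of $R_s$, both in (\ref{growth}) and in
the conclusion. It also assumes a second growth condition and a condition (C7).
Our hypotheses are therefore weaker and our bounds are stronger. Its probability
is $1-q_s$. In Corollaries 1 and 3 of \citet{Han22} this probability includes the
failure probabilities of all earlier batches, which is the cumulative reading.
Proposition \ref{P2} shows that $1-q_s$ is incorrect for an arbitrary $P_{s-1}$
allowed by (C6).

\subsection{Online pointwise inference}

Let $\Omega=H^{-1}$. Its estimator $\hat\Omega_k^{(s)}$ is that of
\citet{CLL11}. One minimizes the entrywise $\ell_1$ norm of $\tilde\Omega$
subject to $\|A_k^{(s)}\tilde\Omega/N_s-I\|_\infty\le h_{ks}$, and symmetrizes by
keeping the entry of smaller modulus in each transposed pair. A subscript $l$
denotes a coordinate of a vector or a column of a matrix. The debiased estimator
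is
\begin{align}
\hat\beta_l^{da(s)}&=\frac12\sum_{k=1}^2
\Big\{\hat\beta_{k,l}^{(s)}-\hat\Omega_{k,l}^{(s)\top}U_k/N_s\Big\},\label{deb}\\
U_k&=\sum_{j<s}n_jH_k^{(j)}(\hat\beta_k^{(s)}-\hat\beta_{k'}^{(j)})
+\sum_{j\le s}n_j\nabla l_k^{(j)}(\hat\beta_{k'}^{(j)}).\notag
\end{align}
This is the average of the closed forms in equations (8) and (9) of
\citet{Han22}. (The intermediate expression in their (8) evaluates the last
gradient at a different point, and is not equal to the closed form.) Let
$\sigma_l^2=E(\Omega_l^\top Z)^2$. The remaining conditions, for $1\le s\le m$
and $k=1,2$, are as follows.

\begin{itemize}
\item[(C7)] $q_s\to0$ and $P_s\to0$.
\item[(D1)] $\min_l\sigma_l^2\ge G_1$ for a constant $G_1>0$.
\item[(D2)] $\|\hat\Omega_k^{(s)}-\Omega\|_{\infty,\infty}=O_p(\delta_s)$, where
$\delta_s=\{g(s,s_0)\|\Omega\|_{\infty,\infty}^4\log p/N_s\}^{(1-\omega)/2}v(p)$
for some positive functions $g$ and $v$ and some $\omega\in[0,1)$.
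\item[(D3)] $\|\Omega\|_{\infty,\infty}\|T_k\|_\infty=o_p(\sqrt{N_s})$, where
\[
T_k=\sum_{j\le s}n_j\big\{\nabla l_k^{(j)}(\hat\beta_{k'}^{(j)})
-\nabla l_k^{(j)}(\beta^*)-H_k^{(j)}(\hat\beta_{k'}^{(j)}-\beta^*)\big\}.
\]
\item[(D4)] (i) $\delta_1\sqrt{\log p}\to0$;
(ii) $\|\Omega\|_{\infty,\infty}K_sN_s^{(\alpha_1-1)/2}sM_6^{2^s}\sqrt{\log p}
\le A_1$;\\
(iii) $\delta_sK_{s-1}s_0\sqrt{\log p}\to0$ for $s\ge2$.
\end{itemize}

Condition (C7) is the probability part of the original (C7). We make
$P_m\to0$ explicit, since otherwise (C6) could be empty at the last batch.
Conditions (D1)--(D3) are unchanged. The three parts of (D4) are contained in
the first, second and fourth lines of the original (D4); its third line is not
needed. For the initial batch only, we add one condition.

\begin{itemize}
\item[(D5)] Either $\delta_1\sqrt{s_0\log p}\to0$, or
$\max_k\|\nabla l_k^{(1)}(\hat\beta_{k'}^{(1)})\|_\infty=O_p(\sqrt{\log p/n_1})$.
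\end{itemize}

\begin{theorem}\label{T2}
Assume the conditions of Theorem \ref{T1}, (C7) and (D1)--(D4). Then for every
$2\le s\le m$ and $1\le l\le p$,
\[
\sigma_l^{-1}\sqrt{N_s}\,(\hat\beta_l^{da(s)}-\beta_l^*)\longrightarrow N(0,1)
\quad\text{in distribution}.
\]
The same holds for $s=1$ under (D5).
\end{theorem}

The proof also allows $s$ to grow with $p$, provided that the conditions hold
along the sequence and $\Pr(\G_s)\to1$. The latter follows from (C7) when
$P_{s-1}$ is cumulative. The original theorem includes $s=1$ without (D5), and
Proposition \ref{P3} shows that this case is false.

\section{Examples}

\subsection{Huber and logistic losses}

In their two examples, \citet{Han22} assume $\|X\|_{\psi_2}\le B_1$, and both
losses have a 1-Lipschitz derivative. Condition (D5) is then no restriction.

\begin{proposition}\label{P1}
Assume (C1)--(C7). If $\|X\|_{\psi_2}\le B_1$ for a constant $B_1$ and
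$\partial l(y,u)/\partial u$ is 1-Lipschitz in $u$, then (D5) holds.
\end{proposition}

\subsection{Two counterexamples}

The next two results justify the corrections. They play no part in the proofs of
the theorems.

\begin{proposition}\label{P2}
There is a linear model with squared loss and $m=2$ that satisfies all hypotheses
of Theorem 1 of \citet{Han22}, with a non-cumulative $P_1$, and in which, for all
large $p$,
\[
\Pr\big(\|\hat\beta_1^{(2)}-\beta^*\|_2>K_2\sqrt{s_0\log p/N_2}\big)>q_2 .
\]
\end{proposition}

\begin{proposition}\label{P3}
There is a SIM with $m=1$ that satisfies all hypotheses of Theorem 2 of
\citet{Han22}, with $H_k^{(1)}=\nabla^2l_k^{(1)}(\hat\beta_{k'}^{(1)})$, and in
which $\sigma_1^{-1}\sqrt{N_1}(\hat\beta_1^{da(1)}-\beta_1^*)\to\infty$ in
probability.
\end{proposition}

\section{Discussion}

The bound on the combined error grows by at most the factor $a_3$ per update,
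and this is why $R_s$ can replace $K_s$. The doubly exponential term $M_6^{2^s}$
remains in the hypotheses only because it is part of (C6). Like the original
theorems, ours take (C5), (C6), (D2) and (D3) as assumptions, and we have not
revisited their verification for particular losses. Constants free of $s$ are
available for the modified estimators of \citet{Gao26} and \citet{Weng26}. We do
not claim them for (\ref{obj}).

\section*{Supplementary Material}

\subsection*{S.1\quad Preliminaries}

By (C1) and $E(X)=0$, we have
$E(X^\top\beta^*\mid X^\top\beta_0,\epsilon)=k_1X^\top\beta_0$ for some $k_1$.
Jensen's inequality gives
$E\,l(Y,k_1X^\top\beta_0)\le E\,l(Y,X^\top\beta^*)$. By uniqueness
$\beta^*=k_1\beta_0$, so $\beta^*$ is $s_0$-sparse. This argument is due to
\citet{LD89}. Difference quotients of a convex function are monotone, so we may
differentiate under the expectation at $\beta^*$ and obtain $E(Z)=0$.

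Write $\Delta_k^{(s)}=\hat\beta_k^{(s)}-\beta^*$ and
\[
r_s=\sqrt{s_0\log p/N_s},\qquad \varepsilon_s=sM_6^{2^s}r_s,\qquad
\xi=\sqrt{s_0^3\log p/n_1^{\alpha_1}} .
\]
Then $\xi\to0$ by (C3), $s_0r_s\le\xi N_s^{(\alpha_1-1)/2}$, and the right side
of (C6) is at most $N_s\varepsilon_s$.

\subsection*{S.2\quad Proof of Theorem \ref{T1}}

By (\ref{hoef}) and a union bound over the $p$ coordinates and the two halves,
(\ref{score}) fails at batch $j$ with probability at most
$2ep^{1-(a_0+1)N_j/n_j}\le2ep^{-a_0N_j/n_j}$. Both bounds on $\Pr(\G_s)$ follow.
The rest of the proof is deterministic. By (\ref{growth}) and $R_s=a_3R_{s-1}$,
\begin{equation}\label{small}
R_1^2r_1\le d_1^2\xi,\qquad
R_s^2r_s\le R_s^2s_0\varepsilon_{s-1}\le a_3^2A_1\xi\quad(2\le s\le m).
\end{equation}
Thus the terms $O(\xi)$ below are uniform in $s$.

Let $\kappa_1=M_4$, and let $\kappa_s=3\mu/4\le\min\{M_2/4,M_4\}$ for $s\ge2$.
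For $\Delta\in\mathbb R^p$, put
\[
x=\frac{\|\Delta\|_2}{r_s},\qquad y=\frac{\|\Delta\|_1}{\sqrt{s_0}\,r_s},\qquad
V_s(\Delta)=\frac{\kappa_s}{a_2}x^2+y .
\]
Since $a_2/\kappa_s\le R_s$, the inequality $V_s(\Delta)\le R_s$ implies
$x,y\le R_s$. We prove by induction on $s$ that $V_s(\Delta_k^{(s)})\le R_s$ on
$\G_s$ for both $k$. This gives the theorem for $\hat\beta_k^{(s)}$, and the
triangle inequality gives it for $\hat\beta_{ave}^{(s)}$.

The function $F(\Delta)=\{Q_{ks}(\beta^*+\Delta)-Q_{ks}(\beta^*)\}/r_s^2$ is
convex and $F(0)=0$. It suffices to show that $F>0$ on $\{V_s=R_s\}$. Indeed, if
$V_s(\Delta)\ge R_s$, then $V_s(t\Delta)=R_s$ for some $t\in(0,1]$. Hence
$F(\Delta)\ge F(t\Delta)/t>0$, and $\Delta$ is not a minimizer.

So let $V_s(\Delta)=R_s$. Then $x,y\le R_s$, and
$\|\Delta\|_2\le R_sr_s\le1$ for large $p$. Put $c=c_{ks}$ and $w=N_{s-1}/N_s$.
Let $\tilde\Delta=\Delta_{k'}^{(s-1)}$ and
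$\tilde x=\|\tilde\Delta\|_2/r_{s-1}$, with $\tilde x=0$ if $s=1$. We split
$F(\Delta)$ into three parts.

\medskip
\noindent\emph{The past batches} (absent if $s=1$). With $A=A_k^{(s-1)}$, their
contribution is
\[
\frac{\frac12\Delta^\top A\Delta-\Delta^\top A\tilde\Delta}{s_0\log p}
\ge\frac{\frac14\Delta^\top A\Delta-\tilde\Delta^\top A\tilde\Delta}{s_0\log p}
\ge\frac{wM_2}{4}x^2-M_3\tilde x^2-2R_s^2s_0\varepsilon_{s-1}.
\]
The first step is $(\Delta/2-\tilde\Delta)^\top A(\Delta/2-\tilde\Delta)\ge0$.
The second uses (C4), the bound
$|v^\top(A-N_{s-1}H)v|\le N_{s-1}\varepsilon_{s-1}\|v\|_1^2$, and the induction
hypothesis for $\|\tilde\Delta\|_1$.

\medskip
\noindent\emph{The current batch, less its linear term.} By (C5), this
contributes at least
\[
(1-w)M_4x^2-M_5\sqrt{1-w}\,r_sxy\ge(1-w)M_4x^2-M_5R_s^2r_s .
\]

\noindent\emph{The linear term and the penalty.} Sparsity gives
$\|\beta^*+\Delta\|_1-\|\beta^*\|_1\ge\|\Delta\|_1-2\sqrt{s_0}\|\Delta\|_2$. By
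(\ref{score}), these two terms contribute at least
\[
-by+c(y-2x)\ge cy/2-2cx .
\]

Adding the three parts and using (\ref{small}), we get
$F(\Delta)\ge\kappa_sx^2-2cx+cy/2-M_3\tilde x^2-O(\xi)$. Since
$2cx\le\kappa_sx^2/2+2c^2/\kappa_s$ and $2b\le c\le a_2$,
\[
\frac2cF(\Delta)\ge V_s(\Delta)
-\Big(\frac{4a_2}{\kappa_s}+\frac{M_3}{b}\tilde x^2\Big)-O(\xi).
\]
For $s=1$ the bracket is $4a_2/M_4\le R_1/3$. For $s\ge2$ the induction
hypothesis and $\kappa_{s-1}\ge\kappa_s$ give
$\tilde x^2\le a_2R_{s-1}/\kappa_s$, so the bracket is at most
\[
\Big(4+\frac{M_3}{b}\Big)\frac{4a_2}{3\mu}R_{s-1}\le\frac49a_3R_{s-1}=\frac49R_s .
\]
Hence $2F(\Delta)/c\ge5R_s/9-O(\xi)>0$ for large $p$. \qed

\subsection*{S.3\quad Proof of Theorem \ref{T2}}

We may work on the event that $\G_s$ and the bound in (C6) at batch $s$ hold,
since its probability tends to one. Write $\Delta_k=\Delta_k^{(s)}$ and
$S_k=\sum_{j\le s}n_j\nabla l_k^{(j)}(\beta^*)$. By the definitions of $U_k$ and
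$T_k$,
\begin{equation}\label{U}
U_k=S_k+T_k+A_k^{(s-1)}\Delta_k+n_sH_k^{(s)}\Delta_{k'}
=S_k+H(N_{s-1}\Delta_k+n_s\Delta_{k'})+E_k,
\end{equation}
where
$E_k=T_k+(A_k^{(s-1)}-N_{s-1}H)(\Delta_k-\Delta_{k'})+(A_k^{(s)}-N_sH)\Delta_{k'}$.
Summed over $k$, the middle terms on the right of (\ref{U}) give
$N_sH(\Delta_1+\Delta_2)$. This cancels the Lasso errors in (\ref{deb}) and
leaves the identity
\begin{equation}\label{id}
\sqrt{N_s}(\hat\beta_l^{da(s)}-\beta_l^*)=-\frac1{2\sqrt{N_s}}\sum_{k=1}^2
\Big\{\Omega_l^\top S_k+\Omega_l^\top E_k
+(\hat\Omega_{k,l}^{(s)}-\Omega_l)^\top U_k\Big\}.
\end{equation}

For the first term, $\Omega_l^\top(S_1+S_2)/2$ is a sum of $N_s$ independent
copies of $\Omega_l^\top Z$. They are centered, have variance
$\sigma_l^2\ge G_1$, and have third absolute moment at most
$(\sqrt3M_1/M_2)^3$. By Lyapunov's theorem, the sum divided by
$\sigma_l\sqrt{N_s}$ tends to $N(0,1)$.

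For the second term, Theorem \ref{T1} gives
$\|E_k-T_k\|_\infty\le3R_ss_0\varepsilon_s\sqrt{N_s\log p}$. By (D3) and
(D4)(ii),
\[
\|\Omega\|_{\infty,\infty}\|E_k\|_\infty/\sqrt{N_s}\le o_p(1)+3A_1\xi=o_p(1).
\]

For the third term, we bound the three pieces of (\ref{U}). We have
$\|S_k\|_\infty=O_p(\sqrt{N_s\log p})$ by (\ref{hoef}), and
$\|H\Delta_k\|_\infty\le M_3\|\Delta_k\|_2\le M_3R_sr_s$. Also
$\|E_k\|_\infty=o_p(\sqrt{N_s})$, because $\|\Omega\|_{\infty,\infty}\ge1/M_3$.
Thus, by (D2),
\[
(\hat\Omega_{k,l}^{(s)}-\Omega_l)^\top U_k/\sqrt{N_s}
=O_p\big(\delta_sR_s\sqrt{s_0\log p}\big).
\]
For $s\ge2$ this is $o_p(1)$ by (D4)(iii), as $R_s\le a_3K_{s-1}$. For $s=1$ it
is $o_p(1)$ under the first alternative in (D5). Under the second alternative,
$U_k=n_1\nabla l_k^{(1)}(\hat\beta_{k'}^{(1)})$ shows that the term is
$O_p(\delta_1\sqrt{\log p})$, which is $o_p(1)$ by (D4)(i). The theorem now
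follows from (\ref{id}). \qed

\subsection*{S.4\quad Proofs for the examples}

Below, $n=n_1/2$. We use two standard facts
\citep[Section 5.2.4]{Ver12}. If $W$ is a centered product of two variables with
bounded $\psi_2$ norms, then $Ee^{tW}\le e^{Ct^2}$ for $|t|\le1/C$. Consequently,
the mean of $N$ independent copies of $W$ exceeds $t\in(0,1]$ in modulus with
probability at most $2e^{-Nt^2/C'}$ (Bernstein's inequality).

\paragraph{Proof of Proposition \ref{P1}.}
Let $D(\Delta)=\nabla l_1^{(1)}(\beta^*+\Delta)-\nabla l_2^{(1)}(\beta^*+\Delta)$.
Optimality gives
$\|\nabla l_{k'}^{(1)}(\hat\beta_{k'}^{(1)})\|_\infty\le a_2\sqrt{\log p/n_1}$.
On $\G_1$ we have $\|D(0)\|_\infty\le2b\sqrt{\log p/n_1}$ and
$\|\Delta_{k'}^{(1)}\|_1\le d_1\xi\le1$. It therefore suffices to prove
$\max_l\Gamma_l=O_p(\sqrt{n\log p})$, where
$\Gamma_l=n\sup_{\|\Delta\|_1\le1}|D_l(\Delta)-D_l(0)|$.

The increment of coordinate $l$ of the gradient of observation $i$ has the form
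$\varphi_i(X_{il}X_i^\top\Delta)$, where $\varphi_i$ is 1-Lipschitz and
$\varphi_i(0)=0$. For such functions, independent random signs $\zeta_i$, a
bounded set $\mathcal T\subset\mathbb R^n$ and a nonnegative convex increasing
$\Phi$, Theorem 4.12 of \citet{LT91} states that
\[
E\,\Phi\Big(\frac12\sup_{z\in\mathcal T}\Big|\sum_i\zeta_i\varphi_i(z_i)\Big|\Big)
\le E\,\Phi\Big(\sup_{z\in\mathcal T}\Big|\sum_i\zeta_iz_i\Big|\Big).
\]
Exchanging the $i$th observations of the two halves at random introduces such
signs into $\Gamma_l$. By the Cauchy--Schwarz inequality and the inequality
above, for small $t>0$,
\[
Ee^{t\Gamma_l}\le
E\exp\Big(4t\max_j\Big|\sum_{i=1}^n\zeta_iX_{il}X_{ij}\Big|\Big)\le2pe^{Cnt^2}.
\]
Taking $t=\sqrt{\log p/n}$ gives
$\Pr(\max_l\Gamma_l>B\sqrt{n\log p})\le2p^{2+C-B}$. \qed

\paragraph{Proof of Proposition \ref{P2}.}
Take $X\sim N(0,I)$, $Y=X_1+\epsilon$ with $\epsilon$ a random sign,
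$l(y,u)=(y-u)^2/2$, $n_1=2p^5$ and $n_2=2p^4$. Then $s_0=1$, $H=I$ and
$Z\sim N(0,I)$, and $H_k^{(j)}$ is a sample second-moment matrix.

By Bernstein's inequality, the event $\mathcal E$ that
$\|H_k^{(j)}-I\|_\infty\le1/(2p)$ for all $j,k$ has probability at least
$1-e^{-p}$ for large $p$. So (C5) holds with $M_4=1/4$, $M_5=1$ and
$P(n_j,p)=e^{-p}$. For any $B>0$, the same inequality gives (C6) with
$P_1=P_2=p^{-B}$ if the constant $M_6$ is large enough. With $\alpha_1=1/2$, the
quantities in all the growth conditions tend to zero. Thus $q_2\le2p^{-B}$ for
large $p$, while $K_2$ does not depend on $B$.

The optimality conditions for $\hat\beta_1^{(2)}$ and $\hat\beta_2^{(1)}$ give
\begin{gather*}
\big\|A_1^{(2)}\Delta_1^{(2)}-n_1H_1^{(1)}\Delta_2^{(1)}
+n_2\nabla l_1^{(2)}(\beta^*)\big\|_\infty\le a_2N_2r_2,\\
\big\|H_2^{(1)}\Delta_2^{(1)}+\nabla l_2^{(1)}(\beta^*)\big\|_\infty\le a_2r_1 .
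\end{gather*}
On $\mathcal E$, each $H_k^{(j)}$ changes the sup norm of a vector by a factor in
$[1/2,3/2]$. Suppose that $\mathcal E$ holds, that (\ref{score}) holds at $j=2$,
and that $\|\Delta_1^{(2)}\|_2\le K_2r_2$. The first line then gives
$\|\Delta_2^{(1)}\|_\infty=O(r_1)$, and the second gives
$\|\nabla l_2^{(1)}(\beta^*)\|_\infty\le Cr_1$, with $C$ free of $B$. But
$\nabla l_2^{(1)}(\beta^*)\sim N(0,2I/n_1)$ violates this bound with probability
at least $p^{-C^2}$ for large $p$. Hence
\[
\Pr(\|\Delta_1^{(2)}\|_2>K_2r_2)\ge p^{-C^2}-e^{-p}-2ep^{-a_0p},
\]
which exceeds $q_2$ for large $p$ if $B>C^2$. \qed

\paragraph{Proof of Proposition \ref{P3}.}
We add to a linear model a few observations whose effects on the first
coordinate cancel out of sample but not in sample.

\emph{Construction.} Put $\theta=p^{1/30}$, $\eta=\theta^{-1}$, $a=\theta^{-7}$,
$\rho=\theta^{10}$ and $n=2^p$. Let $e_j$ be the coordinate vectors,
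$\mathbf1=\sum_je_j$, $z=(e_1-e_2)/\sqrt2$ and $\beta^*=-\mathbf1/\sqrt p$. Use
$c_{k1}=2b$ and $h_{k1}=h=1/\log p$. The penalty level is then $\Lambda/\sqrt n$,
where $\Lambda=b\sqrt{2\log p}$.

With probability $1-\rho/n$ an observation is \emph{regular}: $X\sim N(0,I)$ and
$Y=X^\top\beta^*+\epsilon$, with $\epsilon$ a random sign. Otherwise it is
\emph{rare}: $X=\zeta v$ and $Y=\zeta p$, where $v=w+a\tau z$ and $\zeta,\tau$ are
independent random signs. Here $w=e_{J_1}$ if $\tau=1$, and
$w=(e_{J_1}+\dots+e_{J_4})/4$ if $\tau=-1$, with independent uniform indices
$J_i$. Set $l(y,u)=(y-u)^2/2$ for $y\ne\pm p$, and
\[
l(\pm p,u)=\eta\,\phi\big(\sqrt n(\pm u+p^{-1/2})-\Lambda\big),\qquad
\phi(x)=\int_{-\infty}^x\min\{nt_+,1\}\,dt .
\]
(At its two break points, set $\phi''=0$.) From now on write
$u=\sqrt n(\beta-\beta^*)-\Lambda\mathbf1$. As $v^\top\mathbf1=1$, a rare
observation has loss $\eta\phi(v^\top u)$.

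The rare observations correspond to the two atoms of $X^\top\beta^*$, and
$E(v)=\mathbf1/p$. So this is a SIM, with $\beta_0$ a multiple of $\beta^*$ and
$E(X\mid X^\top\beta^*)=(X^\top\beta^*)\beta^*$. The rare losses are convex and
nonnegative, and vanish near $\beta^*$. Hence $\beta^*$ is the unique risk
minimizer, $H=(1-\rho/n)I$, and $Z$ is $-\epsilon X$ for regular observations
and $0$ for rare ones. Conditions (C1)--(C4) and (D1) follow, with $s_0=p$,
$M_1=1$ and $\alpha_1=1/2$. Let $\hat\Sigma_k=n^{-1}\sum X_iX_i^\top$, summed over
the regular observations of half $k$. Then
$\|\hat\Sigma_k-I\|_\infty=O_p(\sqrt{\log p/n})$, which gives (C5) with
$P(n_1,p)\to0$.

\emph{The Lasso error.} Call a quantity negligible if it is
$O_p(p^Cn^{-1/4})$ for some $C$. Fix a half $k$, with rare vectors $v_i$. Let
$G\sim N(0,I)$ be the standardized sum of $\epsilon_iX_i$ over its regular
observations; it is independent of all rare vectors. Uniformly on
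$\|u\|_2\le p$, and up to a constant and a negligible error, $nQ_{k1}$ equals
\[
\tfrac12\|u-G\|_2^2+\eta\sum_i(v_i^\top u)_+ .
\]
More precisely, the error is $O_p(p^Cn^{-1/2})$. This function is 1-strongly
convex. Its minimizer is $\bar u=G-\sum_i\psi_iv_i$, with subgradients
$\psi_i\in[0,\eta]$, and has norm $O_p(\sqrt p)$. By convexity of $Q_{k1}$, the
value of $u$ at $\hat\beta_k^{(1)}$ differs negligibly from $\bar u$.

Each half has $\rho/2+O_p(\sqrt\rho)$ rare observations with each value of
$\tau$. Since $\rho^2/p\to0$, with probability tending to one all indices $J$
drawn in the two halves are distinct and exceed 2. Condition on such rare
vectors. Then $z$ and the $w_i$ are orthogonal, and with $t=z^\top\bar u$ the
optimality conditions become
\[
t=z^\top G-a\sum_i\tau_i\psi_i,\qquad
\psi_i=\min\{\eta,(w_i^\top G+a\tau_it)_+/\|w_i\|_2^2\}.
\]
Replacing $t$ by $0$ changes each $\psi_i$ by at most $4a|t|$. The resulting
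variables are independent, lie in $[0,\eta]$, and have means
\[
\int_0^\eta\Pr\{N(0,1)>x\|w_i\|_2\}\,dx
=\eta/2-\|w_i\|_2\,\eta^2/\sqrt{8\pi}+O(\eta^4).
\]
As $\|w_i\|_2$ is $1$ for $\tau_i=1$ and $1/2$ for $\tau_i=-1$,
\[
t=\frac{a\rho\eta^2}{4\sqrt{8\pi}}
+O_p\big(1+a\eta\sqrt\rho+a\rho\eta^4+a^2\rho|t|\big)
=\frac{\theta}{4\sqrt{8\pi}}+O_p(1+\theta^{-4}|t|).
\]
Since $\bar u_1=G_1+(t-z^\top G)/\sqrt2$, it follows that
$\sqrt n\,\Delta_{k,1}^{(1)}/\theta$ tends in probability to a positive constant.

\emph{Conditions (C6) and (D3).} For the rare vectors $v_i'$ of the other half,
$v_i'^\top\bar u=w_i'^\top G+a\tau_i't$. The $w_i'^\top G$ are centered normal
with variance $1$ or $1/4$, and are independent of each other and of $t$. So
$\min_i|v_i'^\top\bar u|>1/p$ with probability tending to one. With probability
tending to one, therefore, these rare losses are affine near
$\hat\beta_k^{(1)}$. This gives $H_{k'}^{(1)}=\hat\Sigma_{k'}$, hence (C6) with
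$P_1\to0$, and
$T_{k'}=2\sqrt n\,\eta\sum_i1\{v_i'^\top\bar u>0\}v_i'$. Moreover,
$\sum_i\tau_i'1\{v_i'^\top\bar u>0\}=O_p(\sqrt\rho+\rho a\theta)=O_p(\theta^5)$.
The $w_i'$ have disjoint supports, so
$\|T_{k'}\|_\infty/\sqrt n=O_p(\eta+a\eta\theta^5)=o_p(1)$. This is (D3).

\emph{Conclusion.} Let $\nu=\|\hat\Sigma_k-I\|_\infty$. The program for
$\hat\Omega_k^{(1)}$ separates by columns, and $(1-h+\nu)e_l$ is feasible for
column $l$ when $\nu\le h$. An optimal column thus has $\ell_1$ norm at most
$1-h+\nu$, and feasibility makes its $l$th entry at least $1-h-\nu$. Hence
$\hat\Omega_k^{(1)}-(1-h)I$ is negligible. Condition (D2) holds with $g=1$,
$\omega=0$ and $v(p)$ chosen so that $\delta_1=h$. The first line of the
original (D4) reads $h\sqrt{\log p}\to0$, which is true. Every other growth
condition is vacuous for $m=1$ or holds because $n=2^p$.

Finally, by (D3), coordinate 1 of
$\sqrt n\,\nabla l_k^{(1)}(\hat\beta_{k'}^{(1)})$ equals
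$\sqrt n\,\Delta_{k',1}^{(1)}+O_p(1)$, and all its coordinates are $O_p(p)$. By
(\ref{deb}),
\[
\sqrt n(\hat\beta_1^{da(1)}-\beta_1^*)
=\frac h2\sqrt n\,(\Delta_{1,1}^{(1)}+\Delta_{2,1}^{(1)})+O_p(1).
\]
This tends to infinity in probability because $h\theta\to\infty$, while
$\sigma_1\to1$. \qed

\end{document}
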